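\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}

\title{Production function identification using noisy and biased\\ subjective expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{npr} identify a production function from one cross-section of firms' forecasts. They require a parametric technology, a monotonic productivity process, a rank condition on inputs and accurate forecasts. We show that all four requirements can be dropped together when productivity evolves nonlinearly and has a smooth positive density given the covariates. The output forecast may contain an unknown function of the covariates and an error of any size. This error may be arbitrarily dependent on the output shock, provided the two are jointly independent of covariates and productivity. Under a relevance condition, identification holds for every error distribution if and only if the productivity process lies outside two explicit families. Neither family can arise if investment or hiring plans are informative about productivity given current inputs. For accurate forecasts, we replace the rank condition with a weaker one that is necessary and sufficient.
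\end{abstract}

\section{Introduction}

Measures of productivity, markups and returns to scale all start from a production function. The obstacle to recovering one has been understood since \citet{ma}: firms choose inputs knowing a productivity level that the researcher does not see. \citet{op}, \citet{lp} and \citet{acf} deal with this by inverting an input demand. The inversion fails when unobserved prices, demand shocks or mistakes also move inputs, and \citet{dl} reject it in two datasets. Remedies generally ask more of the data. \citet{hhs} allow errors in the proxies by using a panel. \citet{uta} works with one cross-section but needs three conditionally independent input demands.

\citet{npr}, henceforth NPR, turn instead to survey forecasts. Subtracting the contribution of planned inputs from expected output leaves expected productivity, which can be inverted for current productivity. Their Theorem 1 identifies the technology under four requirements. It is parametric. The law of motion of productivity is strictly monotonic. Inputs satisfy a rank condition, in the manner of \citet{rob}, given the forecasts. Finally, the productivity forecast implicit in the survey has neither noise nor bias. For noisy forecasts NPR offer a small-error approximation based on \citet{ez}, and for systematic bias they offer procedures that need a panel.

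This paper shows that curvature in the law of motion can replace all four requirements. Our main result, Theorem \ref{thm:main}, identifies a nonparametric production function from a single cross-section. The law of motion is twice continuously differentiable and need not be monotonic. The output forecast may be biased by an unknown function of the observables. It may also carry an error whose joint distribution with the output shock is unknown, as when managers extrapolate from a transitory shock or misreport current and future sales in the same direction. Under a relevance condition, we find every productivity process for which identification can fail. There are two families, built on the generalized inverse Gaussian and Kummer distributions. Both are ruled out if input plans say anything about productivity beyond what current inputs do.

The reasoning is geometric. Among firms with the same covariates, output and its forecast are noisy observations of a point on the graph of the law of motion. A change in covariates translates this curve and also redistributes firms along it. The translation is the technological effect, and the redistribution is the endogeneity problem. On a straight line the two can be confused. On a curve they can be separated, apart from the exceptions we list.

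We give two further results. Theorem \ref{thm:exact} keeps NPR's accurate forecasts and mean-independent output shock. It provides a necessary and sufficient condition for identification, and a sufficient one without monotonicity. Theorem \ref{thm:g} recovers the productivity process from noisy forecasts.

These gains have a price. All our results assume a connected covariate support and a smooth positive conditional density for productivity, which NPR do not. The results with noise also assume that the errors are independent of covariates and productivity.

Section \ref{sec:model} presents the results and relates them to earlier work, and Section \ref{sec:conc} concludes. The longer proofs are in Appendices \ref{app:lemmas} and \ref{app:g}.

\section{Production Function Identification Using Firms' Expectations}\label{sec:model}

We observe one period and omit firm and time subscripts. Let $y$ be log output, $x=(k,l)$ log inputs and $q$ the reported expectation of next period's log output. The input plan is $z=(k',F)$, where $k'$ is next period's log capital and $F$ is the subjective distribution of next period's log labor. Let $W$ collect $x$, $z$ and any other observed characteristics. The model is
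\begin{equation}\label{eq:model}
y=f(x)+\omega+\epsilon,\qquad q=h(W)+g(\omega)+\iota .
\end{equation}
Here $\omega$ is productivity, $g(\omega)$ is the productivity the firm expects next period, $\epsilon$ is the output shock and $\iota$ is an error in the forecast. NPR's Theorem 1 concerns the case $\iota=0$ and $h=Tf$, where
\[
Tf(W)=\int f(k',l')\,dF(l').
\]
In general, $h-Tf$ is a systematic bias.

A \emph{structure} consists of $(f,h,g)$ and a law for $(W,\omega,\epsilon,\iota)$. Two structures are \emph{equivalent} if they imply the same law for $(W,y,q)$. Tildes mark a structure equivalent to the true one, and we write
\[
c=(c_1,c_2)=(\tilde f-f,\ \tilde h-h).
\]
Constants can be moved into the unobservables, so $f$ and $h$ are called identified if $c_1$ and $c_2$, respectively, must be constant. Every structure we consider satisfies the following.

\begin{ass}[Regularity]\label{ass:reg}
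(i) The support $\W$ of $W$ is a path-connected separable metric space on which $f$ and $h$ are continuous. (ii) $g\in C^2(\R)$. (iii) Given $W=w$, $\omega$ has a density $p_w(s)>0$ on $\R$ that is $C^1$ in $s$ and continuous in $(w,s)$, and $\sup_s(1+s^2)p_w(s)$ is locally bounded in $w$.
\end{ass}

Part (iii) describes settings in which unobserved prices or optimization errors prevent productivity from being read off inputs and input plans. It excludes designs, such as NPR's baseline simulation, in which the input plan reveals $\omega$ exactly.

Three facts are used repeatedly. First, $p_w$ is $L^1$-continuous in $w$ by Scheff\'e's lemma, so the identities between conditional laws below extend from almost every $w$ to every $w$. Second, along any path in $\W$ the densities $p_w$ have an integrable envelope $\bar p(s)=C/(1+s^2)$. Third, say that a measure $\nu$ on $\R^n$ has \emph{infinite density} at $\xi$ if $\nu(B(\xi,\varrho))/\varrho^n\to\infty$ as $\varrho\downarrow0$. For finite $\nu$, such points form a Lebesgue null set by the differentiation theorem.

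\subsection{Identification with Exact Expectations}

Let $\F$ be any class of candidate technologies, parametric or not, whose members and their images under $T$ are continuous on $\W$. Let $\mathcal D$ be the set of nonconstant differences $\tilde f-f$ with $\tilde f\in\F$. We call $\theta\in\R$ an \emph{input root} if
\[
T\delta-\theta\delta\ \text{ is constant on $\W$ for some }\delta\in\mathcal D.
\]
For Cobb-Douglas technologies, this says that all firms expect some linear combination of log inputs to follow exactly the same autoregression, with coefficient $\theta$.

\begin{thm}\label{thm:exact}
Consider the structures satisfying Assumption \ref{ass:reg} with $f\in\F$, $h=Tf$, $\iota=0$ and $\E[\epsilon\mid W,\omega]=0$.
\begin{enumerate}
\item[(a)] Suppose only strictly monotonic laws of motion are admitted. Then $f$ fails to be identified if and only if $g$ is affine and its slope is an input root. If $f$ is identified and its level is normalized, then $g$ is identified.
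\item[(b)] Suppose monotonicity is not imposed. If $g$ is affine, $f$ is again identified if and only if the slope of $g$ is not an input root. If $g$ is not affine, $f$ is identified whenever zero is not an input root.
\end{enumerate}
\end{thm}

\begin{proof}
Here $c=(\delta,T\delta)$ with $\delta=\tilde f-f$. Suppose first that $g$ and $\tilde g$ are strictly monotonic. Then $y-f(x)-g^{-1}(q-Tf)$ has mean zero given $(W,q)$, and so does its tilde counterpart. Their difference is a function of $(W,q)$ and therefore vanishes. By full support and continuity,
\begin{equation}\label{eq:shape}
g(s)=\tilde g(s-c_1(w))+c_2(w)\qquad\text{for all }s,w.
\end{equation}
If $c_1$ is not constant, its range contains an interval. Then $\tilde g'$ has an interval of periods and equals a constant $\rho$. By \eqref{eq:shape}, $g$ is affine with slope $\rho$ and $T\delta-\rho\delta$ is constant. If instead $\tilde f=f$, then \eqref{eq:shape} gives $\tilde g=g$.

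Suppose next that $\tilde g'(t_0)=0$ for some $t_0$. Fix a path in $\W$ and let $\nu$ be the image of $\bar p(s)\,ds$ under $g$. For $w$ on the path, $\nu$ dominates the conditional law of $g(\omega)$. This is also the conditional law of $c_2(w)+\tilde g(\tilde\omega)$, which has infinite density at $c_2(w)+\tilde g(t_0)$. The values of $c_2$ on the path thus form an interval of measure zero. Hence $T\delta$ is constant. The same holds by symmetry if $g'$ vanishes somewhere.

If $g$ is affine with nonzero slope, then $g(\omega)$ has a bounded conditional density, so $\tilde g'$ cannot vanish and the first paragraph applies. If the slope is zero, the second paragraph applies. If $g$ is not affine, the two paragraphs show that $\delta$ or $T\delta$ is constant. This proves all the sufficiency claims.

Conversely, let $g$ be affine with slope $\rho$, and let $T\delta-\rho\delta$ equal a constant $a$ for some $\delta\in\mathcal D$. Then $\tilde f=f+\delta$, $\tilde\omega=\omega-\delta(x)$, $\tilde g=g-a$ and $\tilde\epsilon=\epsilon$ define an equivalent structure satisfying the same assumptions.
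\end{proof}

NPR's rank condition says that no $\delta\in\mathcal D$ is almost surely a function of $(q,z)$. It excludes every nonzero input root, so under Assumption \ref{ass:reg} part (a) contains their theorem. The improvement is strict. If firms expect to keep their current inputs, the rank condition fails for every $\delta$. Yet $T\delta=\delta$, so one is the only input root. The technology is then nonparametrically identified, with or without monotonicity, unless $g$ is affine with unit slope.

\subsection{Accommodating Measurement Error and Biased Expectations}

We now allow $\iota\ne0$ and leave $h$ unrestricted. Firms may thus misperceive the technology, or be optimistic, in any way that depends on observables.

\begin{ass}[Errors]\label{ass:err}
The pair $(\epsilon,\iota)$ is independent of $(W,\omega)$. In the true structure, its characteristic function is nonzero on a dense subset of $\R^2$.
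\end{ass}

The errors need not have moments or densities, and $\iota$ may even be a function of $\epsilon$.

\begin{ass}[Relevance]\label{ass:rel}
In the true structure, there is no $\theta\in\R$ for which $g(\omega)-\theta\omega$ is independent of $W$.
\end{ass}

Assumption \ref{ass:rel} requires that $g$ not be affine and that $\omega$ depend on $W$. It holds for every non-affine $g$ if the family $\{p_w\}$ is boundedly complete, for example normal with constant variance and nonconstant mean. Neither requirement can simply be removed. If $g$ is affine with slope $\rho$, any $\delta(x)$ can be moved from $\omega$ to $f$ by adding $\rho\delta$ to $h$. If $\omega$ is independent of $W$, $\epsilon$ is normal and $\iota=0$, a rival can treat $\epsilon-\delta(x)$ as productivity, with $\tilde g=0$, and $(\omega,g(\omega))$ as the error.

To describe the remaining failures, define two pairs of plane curves, indexed by $X>0$:
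\[
\begin{array}{lll}
\text{type G:}&\chi(X)=(\log X,\,-1/X),&\tilde\chi(X)=(-\log X,\,-1/X),\\[2pt]
\text{type K:}&\chi(X)=(\log X,\,-\log(1+X)),\quad&\tilde\chi(X)=(-\log(1+X),\,\log X).
\end{array}
\]
Let $\pi_{\lambda,\kappa}$ be the law of $\chi(X)$ when $X$ has density
\begin{equation}\label{eq:family}
\frac{1}{M(\lambda,\kappa)\,X}\exp\{\lambda^\top\chi(X)-\kappa X\},
\end{equation}
where $M$ is the normalizing integral. Define $\tilde\pi_{\lambda,\kappa}$ and $\tilde M$ in the same way from $\tilde\chi$. The admissible parameters are $\kappa>0$ and $\lambda_2>0$, together with $\lambda_1>0$ for type K. The variable $X$ is generalized inverse Gaussian in type G and Kummer in type K.

\begin{definition}\label{def:exc}
The productivity process is \emph{exceptional} if, for one of the two types, the law of $(\omega,g(\omega))$ given $W=w$ is the image of $\pi_{\lambda,\kappa(w)}$ under a map $\xi\mapsto A\xi+b$, where:
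\begin{enumerate}
\item[(i)] $\lambda$, $b$ and the invertible matrix $A$ do not depend on $w$;
\item[(ii)] $A_{12}=0$ for type G, and $A_{11}A_{12}<0$ for type K;
\item[(iii)] $\kappa$ is continuous, nonconstant and depends on $w$ only through $x$.
\end{enumerate}
\end{definition}

In type G, for example, $g(\omega)=\theta_0+\theta_1\omega+\theta_2e^{\theta_3\omega}$. Our main result is as follows.

\begin{thm}\label{thm:main}
Consider all structures satisfying Assumptions \ref{ass:reg} and \ref{ass:err}, with no further restriction on $f(x)$ or $h(W)$. Suppose the true $g$ is not affine.
\begin{enumerate}
\item[(a)] If an equivalent structure has nonconstant $c$, then $c_2-\theta c_1$ is constant for some $\theta\in\R$. Moreover, either $g(\omega)-\theta\omega$ is independent of $W$ or the productivity process is exceptional.
\item[(b)] If the productivity process is exceptional, there is an error distribution under which $f$ is not identified.
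\end{enumerate}
In particular, under Assumption \ref{ass:rel}, $f$ and $h$ are identified for every error distribution satisfying Assumption \ref{ass:err} if and only if the productivity process is not exceptional.
\end{thm}

\begin{proof}
Let $\mu_w$ be the law of $(\omega,g(\omega))$ given $W=w$, let $\eta$ be the law of $(\epsilon,\iota)$, and let $\tau_\Delta$ denote translation by $\Delta$. Equivalence means that $\mu_w*\eta=\tau_{c(w)}\tilde\mu_w*\tilde\eta$ for all $w$. Convolve both sides with $\tau_{c(w_0)}\tilde\mu_{w_0}$. The right side becomes symmetric in $(w,w_0)$, so the left side does too. Assumption \ref{ass:err} and the continuity of characteristic functions allow us to cancel $\eta$, which leaves
\begin{equation}\label{eq:key}
\mu_w*\tilde\mu_{w_0}=\tau_{c(w)-c(w_0)}\big(\mu_{w_0}*\tilde\mu_w\big)\qquad\text{for all }w,w_0.
\end{equation}
Appendix \ref{app:lemmas} analyzes this equation in three exhaustive cases. If $\tilde g$ is affine, Lemma \ref{lem:affine} gives the first alternative in (a). If the ranges of $g'$ and $\tilde g'$ share an interval, Lemma \ref{lem:overlap} shows that $c$ is constant. Otherwise Lemma \ref{lem:disjoint} gives the second alternative.

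For (b), we use the identity
\begin{equation}\label{eq:ratio}
M(\lambda,\kappa)=\kappa^{\upsilon^\top\lambda}\,\Xi(\lambda)\,\tilde M(\lambda,\kappa),
\end{equation}
valid for complex $\lambda$ with admissible real part. In type G, $\upsilon=(-1,0)^\top$ and $\Xi(\lambda)=\lambda_2^{\lambda_1}$, by the substitution $X\mapsto\lambda_2/(\kappa X)$. In type K, $\upsilon=(-1,1)^\top$ and $\Xi(\lambda)=\Gamma(\lambda_1)/\Gamma(\lambda_2)$, as one sees by evaluating
\[
\int_0^\infty\!\!\int_0^\infty X^{\lambda_1-1}Y^{\lambda_2-1}e^{-\kappa(X+Y+XY)}\,dX\,dY
\]
in both orders.

Let $\tilde\mu_w$ be the image of $\tilde\pi_{\lambda,\kappa(w)}$ under $A$. By Definition \ref{def:exc}(ii), the first coordinate of $A\tilde\chi$ is a smooth diffeomorphism of $(0,\infty)$ onto $\R$. So $\tilde\mu_w$ lives on the graph of a smooth function $\tilde g$. The densities $\tilde p_w$ are smooth and positive, and they decay at least exponentially, locally uniformly in $w$.

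Fix $w_0$. The characteristic function of $\pi_{\lambda,\kappa}$ is $M(\lambda+i\zeta,\kappa)/M(\lambda,\kappa)$, so \eqref{eq:ratio} yields \eqref{eq:key} with
\begin{equation}\label{eq:shift}
c(w)-c(w_0)=A\upsilon\,\log\{\kappa(w)/\kappa(w_0)\}.
\end{equation}
Take $c(w_0)=0$, $\eta=\tilde\mu_{w_0}$, $\tilde\eta=\mu_{w_0}$ and $(\tilde f,\tilde h)=(f,h)+c$. Then \eqref{eq:key} says that the structures are equivalent. Both error laws have exponential moments, so their characteristic functions are real-analytic and nonzero on dense sets. Definition \ref{def:exc}(ii) implies $(A\upsilon)_1\neq0$, so $\tilde f-f$ is a nonconstant function of $x$.
\end{proof}

The exceptions are easily ruled out.

\begin{cor}\label{cor:easy}
Under Assumptions \ref{ass:reg}--\ref{ass:rel}, $f$ and $h$ are identified if any one of the following holds: (i) $p_w$ does not depend on $w$ through $x$ alone; (ii) $g''$ vanishes somewhere; (iii) $g$ is a polynomial.
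\end{cor}

\begin{proof}
Condition (i) contradicts Definition \ref{def:exc}(iii). The curves $\chi$ have nonzero curvature, so an exceptional $g$ violates (ii). An exceptional $g$ also has a finite limiting slope at one end at least, which a non-affine polynomial does not.
\end{proof}

Condition (i) holds if, among firms with the same current inputs, the more productive ones tend to invest more. Wherever the identified values of $f$ determine $Tf$, the bias $h-Tf$ is then also identified up to a constant.

If forecasts are noisy but have no systematic bias, we can dispense with Assumption \ref{ass:rel} and cover linear dynamics as well.

\begin{cor}\label{cor:consistent}
Consider the structures satisfying Assumptions \ref{ass:reg} and \ref{ass:err} with $f\in\F$ and $h=Tf$. If $g$ is not affine and there are no input roots, then $f$ is identified. If $g$ is affine with slope $\rho$ and every $p_w$ has a finite mean, then $f$ is identified unless, for some $\delta\in\mathcal D$ and $\theta\in\R$,
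\begin{equation}\label{eq:ar}
T\delta-\theta\delta-(\rho-\theta)\,\E[\omega\mid W]\quad\text{is constant}.
\end{equation}
\end{cor}

\begin{proof}
The first claim follows from Theorem \ref{thm:main}(a). Let $g$ be affine. If $\tilde g$ is not, Lemma \ref{lem:affine} with the structures interchanged gives \eqref{eq:ar} with $\theta=\rho$. If $\tilde g$ is affine with slope $\theta$, apply the map $\xi\mapsto\xi_2-\theta\xi_1$ to \eqref{eq:key} and compare means.
\end{proof}

\subsection{Recovering the Productivity Process}

Theorem \ref{thm:main} identifies the technology without first separating productivity from noise. With more smoothness, that separation is also possible.

\begin{ass}[Smoothness]\label{ass:smooth}
The function $g$ is real-analytic, $g''$ is identically zero or has finitely many zeros, and $g''$ and $g'''$ grow at most polynomially. Each $p_w$ is a real-analytic Schwartz function.
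\end{ass}

Polynomial laws of motion of unknown degree, with finite normal mixtures for $p_w$, are an example.

\begin{thm}\label{thm:g}
Consider the structures satisfying Assumptions \ref{ass:reg}, \ref{ass:err} and \ref{ass:smooth}. Suppose that Assumption \ref{ass:rel} holds, that the true process is not exceptional, and that some three of the densities $p_w$ are linearly independent. Then for every equivalent structure there is a $b\in\R^2$ such that
\[
\tilde g(s+b_1)=g(s)+b_2,\qquad \tilde p_w(s+b_1)=p_w(s)\qquad\text{for all }s,w.
\]
\end{thm}

The proof is in Appendix \ref{app:g}. The function recovered is the law of motion that firms perceive, which is the actual one under rational expectations.

\subsection{Comparison with Other Methods}

Given $W$, model \eqref{eq:model} is a nonlinear errors-in-variables regression. \citet{sh} showed that nonlinearity can identify such a regression without side information, and \citet{gll} did so under different conditions using complex analysis. Their results can be applied at each value of $W$, and then allow the error law to vary with $W$. They require $\epsilon$ and $\iota$ to be mutually independent, however. With dependent errors, the whole distribution at one value of $W$ could be noise, which is why we compare values of $W$. \citet{bdl} also use additively entering covariates as invalid instruments, but their measurement equation has no unknown function $h$.

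The closest cross-sectional result for production functions, apart from NPR, is that of \citet{uta}, which builds on \citet{hs}. It uses three conditionally independent measurements and leaves a function of capital and labor to be fixed by an exclusion or homotheticity restriction. Theorem \ref{thm:main} uses two measurements with dependent errors and identifies that function, at the cost of the additive form \eqref{eq:model} and a common error law. Unlike the correction of \citet{ez}, it is exact at any noise level. That correction does cover classical error in reported \emph{input} plans, which our results do not.

Several ingredients are borrowed. Equation \eqref{eq:shape} is a shape-invariant model of the kind studied by \citet{hm}. Cancelling a common error through characteristic functions is standard. The solutions of \eqref{eq:ar} with $\theta\neq\rho$ parallel the spurious solution in footnote 16 of \citet{acf}. Identity \eqref{eq:ratio} consists of the classical symmetry of the Bessel function $K_\nu$ and Kummer's transformation. The same two distributions are known to arise from maps that preserve independence \citep{kv,lw,kw,su}, and in Lemma \ref{lem:disjoint} equation \eqref{eq:key} induces such a map. We do not use those characterizations, since our map depends on two unknown curves.

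\section{Conclusion}\label{sec:conc}

One cross-section of output forecasts can identify a nonparametric production function even when the forecasts are noisy and systematically biased and productivity dynamics are not monotonic. The identifying variation comes from curvature in those dynamics and from the dependence of productivity on the covariates.

Our results concern identification only. They supply no convergence rates, and precision is likely to be poor when $g$ is nearly affine and $h$ is unrestricted. They also leave open the case in which the unobserved error $\iota$ affects firms' input plans.

\appendix
\section*{Appendices}

\section{Solving the Convolution Equation}\label{app:lemmas}

Throughout this appendix, two structures satisfy Assumption \ref{ass:reg} and equation \eqref{eq:key}. These hypotheses are symmetric in the two structures. Write
\[
\gamma(s)=(s,g(s)),\qquad\tilde\gamma(t)=(t,\tilde g(t)),\qquad\Phi(s,t)=\gamma(s)+\tilde\gamma(t).
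\]
Then $\mu_w*\tilde\mu_{w_0}$ is the image of $p_w(s)\tilde p_{w_0}(t)\,ds\,dt$ under $\Phi$, whose Jacobian determinant is $\tilde g'(t)-g'(s)$. The ranges of $g'$ and $\tilde g'$ are intervals, denoted $U$ and $V$.

\subsection{An Affine Rival}

\begin{lem}\label{lem:affine}
If $g$ is not affine and $\tilde g$ is affine with slope $\theta$, then $c_2-\theta c_1$ is constant and $g(\omega)-\theta\omega$ is independent of $W$.
\end{lem}

\begin{proof}
Put $\psi(s)=g(s)-\theta s$ and $e=c_2-\theta c_1$. Let $S_w\sim p_w$ and $\tilde S_{w_0}\sim\tilde p_{w_0}$ be independent. Equation \eqref{eq:key} says that the law of
\[
\big(S_w+\tilde S_{w_0}-c_1(w),\ \psi(S_w)-e(w)\big)
\]
is symmetric in $(w,w_0)$. The law of $\psi(S_w)-e(w)$ is therefore free of $w$, and it suffices to show that $e$ is constant.

Suppose instead that the range of $e$ contains an interval. If $\psi'(s_0)=0$, the common law has infinite density at every point $\psi(s_0)-e(w)$, which is impossible. So $\psi$ is a diffeomorphism onto an interval. This interval is invariant under a nonzero translation and hence equals $\R$. Conditioning on the second coordinate shows that, for almost every $v$,
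\[
\psi^{-1}(v+e(w))+\tilde S_{w_0}-c_1(w)\ \overset{d}{=}\ \psi^{-1}(v+e(w_0))+\tilde S_w-c_1(w_0).
\]
No probability law equals a nontrivial translate of itself. Thus $\psi^{-1}(v+e(w))-\psi^{-1}(v+e(w_0))$ does not depend on $v$. It follows that $(\psi^{-1})'$ has an interval of periods, so $g$ is affine, a contradiction.
\end{proof}

\subsection{Overlapping Slopes}

Where the two curves have parallel tangents, the convolution has infinite density. A nonconstant $c$ would move these singularities over more points than a finite measure can accommodate.

\begin{lem}\label{lem:overlap}
If $U\cap V$ has nonempty interior, then $c$ is constant.
\end{lem}

\begin{proof}
By Sard's theorem, some point of $U\cap V$ is a regular value of both $g'$ and $\tilde g'$. On a compact interval $I$ around it there are $C^1$ functions $s(u)$ and $t(u)$, with nonzero derivatives, such that $g'(s(u))=\tilde g'(t(u))=u$. The curve $Z(u)=\Phi(s(u),t(u))$ satisfies
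\[
Z'(u)=\{s'(u)+t'(u)\}\,(1,u).
\]
After passing to a subinterval, $s'+t'$ either never vanishes or vanishes identically.

Take a compact rectangle that contains the arc $\{(s(u),t(u)):u\in I\}$ in its interior and on which $g''(s)\ne0$. Let $\nu$ be the image under $\Phi$ of Lebesgue measure on this rectangle. The Jacobian is nonzero almost everywhere there, so $\nu$ is absolutely continuous. Since
\[
\Phi(s(u)+a+a',\,t(u)-a)-Z(u)=O(a^2+|a'|),
\]
the mass $\nu(B(Z(u),\varrho))$ is at least of order $\varrho^{3/2}$. Hence $\nu$ has infinite density on $Z(I)$.

Suppose $c$ is nonconstant along a path starting at $w_0$. Let $\mathcal C$ be the image of the path under $c-c(w_0)$, and let $\bar\mu$ be the image of $\bar p(s)\,ds$ under $\gamma$. By compactness, $p_{w_0}(s)\tilde p_w(t)\ge C_1>0$ on the rectangle for all $w$ on the path. Equation \eqref{eq:key} gives $\bar\mu*\tilde\mu_{w_0}\ge C_1\tau_\Delta\nu$ for all $\Delta\in\mathcal C$. The absolutely continuous part $\bar\nu$ of the finite measure $\bar\mu*\tilde\mu_{w_0}$ therefore satisfies
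\begin{equation}\label{eq:dom}
\bar\nu\ge C_1\,\tau_\Delta\nu\qquad\text{for all }\Delta\in\mathcal C.
\end{equation}

\emph{Case 1: $s'+t'$ never vanishes.} Then $Z(I)$ is the graph of a function $\phi$ with strictly monotonic derivative. Choose a piece of the path $\mathcal C$ with distinct endpoints $\Delta^0,\Delta^1$. Take it so small that $\phi(\xi_1-\Delta_1)$ is defined for all $\Delta$ on the piece and all $\xi_1$ in some interval. For such $\xi_1$, the vertical section of the compact set $Z(I)+\mathcal C$ contains every number between
\[
\Delta^0_2+\phi(\xi_1-\Delta^0_1)\quad\text{and}\quad\Delta^1_2+\phi(\xi_1-\Delta^1_1).
\]
These two numbers coincide for at most one $\xi_1$. So $Z(I)+\mathcal C$ has positive area. By \eqref{eq:dom}, $\bar\nu$ has infinite density on all of it, a contradiction.

\emph{Case 2: $Z$ is a constant $Z_0$.} The map $\Phi$ is Lipschitz on the rectangle and sends a whole arc to $Z_0$. Hence $\nu(B(Z_0,\varrho))\ge C_2\varrho$ for some $C_2>0$ and all small $\varrho$. One coordinate ranges over an interval on $\mathcal C$, so for some $C_3>0$ there are $\lfloor C_3/\varrho\rfloor$ disjoint balls of radius $\varrho$ centered on $Z_0+\mathcal C$. Their union has area $O(\varrho)$, while by \eqref{eq:dom} its $\bar\nu$-mass stays away from zero. This contradicts the absolute continuity of the finite measure $\bar\nu$.
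\end{proof}

\subsection{Separated Slopes}

\begin{lem}\label{lem:disjoint}
Suppose that neither $g$ nor $\tilde g$ is affine, that $U\cap V$ has at most one point, and that $c$ is not constant. Then the productivity process is exceptional and $c_2-\theta c_1$ is constant for some $\theta$.
\end{lem}

\begin{proof}
Write $u=g'(s)$ and $v=\tilde g'(t)$.

\medskip\noindent\emph{Step 1: a polynomial identity.} This step remains valid if $g$ and $\tilde g$ are defined only on open intervals, which we will need after changing coordinates. Let $O$ be the open set of $(s,t)$ with $\tilde g'(t)\notin U$. Since $u-v$ does not change sign, $\Phi_2$ is monotonic along each line on which $s+t$ is constant. Each point of $O$ is thus the only preimage of its image. On the open set $\Phi(O)$ there is a $C^2$ inverse $\xi\mapsto(\mathsf s(\xi),\mathsf t(\xi))$, and $\mu_w*\tilde\mu_{w_0}$ has density $p_w(s)\tilde p_{w_0}(t)/|u-v|$.

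Fix $w_0$ and let $\Lambda$ be the log density of $\mu_{w_0}*\tilde\mu_{w_0}$ on $\Phi(O)$, which is $C^1$. With $\Delta=c(w)-c(w_0)$, equation \eqref{eq:key} gives
\begin{equation}\label{eq:dens}
\log\frac{p_w}{p_{w_0}}(\mathsf s(\xi))-\log\frac{\tilde p_w}{\tilde p_{w_0}}(\mathsf t(\xi-\Delta))=\Lambda(\xi-\Delta)-\Lambda(\xi)
\end{equation}
whenever $\xi$ and $\xi-\Delta$ lie in $\Phi(O)$.

The connected set $c(\W)$ has no isolated points. We can therefore choose $w_n$ with $0\neq\Delta_n=c(w_n)-c(w_0)\to0$ and $\Delta_n/|\Delta_n|\to d$. Call any such $d$ a \emph{limit direction} at $w_0$. Put $a_n=|\Delta_n|^{-1}\log(p_{w_n}/p_{w_0})$ and define $\tilde a_n$ likewise. Given $(s,t)\in O$, the implicit function theorem provides $t_n\to t$ with $\mathsf t(\Phi(s,t_n)-\Delta_n)=t$. Evaluating \eqref{eq:dens} at $\Phi(s,t_n)$ yields
\[
\tilde a_n(t)-a_n(s)\to d^\top\nabla\Lambda(\Phi(s,t)).
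\]
As $O$ is a product set, the limit has the form $r(s)+\tilde r(t)$. Here $r$ and $\tilde r$ are the pointwise limits of $-a_n$ and $\tilde a_n$ after suitable constants are subtracted.

Let $D(u)=d_2-d_1u$, $\ell=(\log p_{w_0})'$ and $\tilde\ell=(\log\tilde p_{w_0})'$. The derivatives of $\mathsf s$ and $\mathsf t$ in direction $d$ are $D(v)/(u-v)$ and $-D(u)/(u-v)$. Computing $d^\top\nabla\Lambda$ and multiplying by $(u-v)^2$, we obtain
\begin{equation}\label{eq:poly}
\begin{split}
&\ell(s)D(v)(u-v)-g''(s)D(v)-r(s)(u-v)^2\\
&\qquad=\tilde\ell(t)D(u)(u-v)+\tilde g''(t)D(u)+\tilde r(t)(u-v)^2 .
\end{split}
\end{equation}
For fixed $s$ the left side is a polynomial of degree at most two in $v$. For fixed $t$ the right side is one in $u$. Interpolate at three values of $t$ with distinct slopes. This gives a polynomial
\[
B(u,v)=\sum_{i,j=0}^2b_{ij}u^iv^j
\]
that equals the left side for every $s$ and every real $v$. Since $U$ is infinite, $B$ also equals the right side for every $t$ with $\tilde g'(t)\notin U$ and every real $u$.

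\medskip\noindent\emph{Step 2: differential equations for the curves.} Put $Q(u)=-B(u,u)$, which has degree at most four. Setting the free variable equal to the other slope on each side of \eqref{eq:poly} gives
\[
g''D(g')=Q(g'),\qquad\tilde g''D(\tilde g')=-Q(\tilde g'),
\]
the second where $\tilde g'\notin U$. Let $P=Q/D$ in lowest terms. A zero of $D$ in $U$ is a zero of $Q$, so $P$ has no pole in $U$.

The equation $g''=P(g')$ holds where $D(g')\neq0$, and by continuity on the closure of that nonempty set. On any remaining open interval, $g'$ is constant and $g''=0$. The equation holds at an endpoint of that interval and hence throughout it. So $g''=P(g')$ on $\R$. By uniqueness for ordinary differential equations, the nonconstant function $g'$ never meets a zero of $P$. Thus $g''\neq0$ and $U$ is open, which forces $U\cap V=\emptyset$. The same reasoning now gives $\tilde g''=-P(\tilde g')\ne0$ on $\R$. Therefore
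\begin{equation}\label{eq:curves}
\frac{d\gamma}{du}=\frac{(1,u)}{P(u)},\qquad\frac{d\tilde\gamma}{dv}=-\frac{(1,v)}{P(v)}.
\end{equation}
Because $s$ and $t$ range over $\R$, each finite endpoint of $U$ or $V$ is a zero of $P$, and an infinite endpoint requires $P(u)=O(|u|)$. The rational function $P$ is determined by $g$, so it does not depend on $w_0$ or $d$.

We record a consequence of \eqref{eq:curves} that holds in any linear coordinates in which \eqref{eq:curves} does.
\begin{quote}
(H) If $U$ and $V$ share a finite endpoint $\theta$ that is a simple zero of $P$, then $c_2-\theta c_1$ is constant.
\end{quote}
Indeed, $\Phi_2-\theta\Phi_1$ equals a constant plus $\int_v^u(a-\theta)P(a)^{-1}da$. The integrand is continuous and of one sign on $U\cup\{\theta\}\cup V$, so $\Phi_2-\theta\Phi_1$ is bounded on one side. Both convolutions in \eqref{eq:key} have the closure of the image of $\Phi$ as their support. Comparing the finite extreme of $\xi_2-\theta\xi_1$ on the two sides proves (H).

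\medskip\noindent\emph{Step 3: the limit direction is unique.} Suppose $P$ is a polynomial of degree at most three. If $U$ and $V$ are bounded, their endpoints must be three simple zeros of $P$, one of them shared. Otherwise $P$ has degree one and they share its zero. In both cases (H) shows that every limit direction is parallel to $(1,\theta)$, where $\theta\notin U\cup V$.

In the remaining cases, either $P$ has a pole, which lies outside $U\cup V$ and equals $d_2/d_1$, or $P$ is a quartic polynomial and $d_1=0$. In every case, then, $d$ is the same up to sign at all $w_0$ and is tangent to neither curve.

\medskip\noindent\emph{Step 4: reducing the degree.} Change linear coordinates so that $d$ is vertical, keeping the same notation. Equation \eqref{eq:key} is preserved. The curves are now $C^2$ graphs over open intervals, with nonzero curvature and disjoint slope ranges. The densities remain positive and $C^1$. Apply Step 1 in these coordinates. Changing the signs of $B,r,\tilde r$ if necessary, we have $D=1$. So \eqref{eq:curves} holds with $P=Q$, and $Q$ is the same for all $w_0$.

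Differentiating the two expressions for $B$ in their free variables gives $\ell=-B_v(u,u)$ and $\tilde\ell=B_u(v,v)$. Since $w_0$ is arbitrary, for every $w$,
\begin{equation}\label{eq:scores}
(\log p_w)'=\tfrac12Q'(u)+m_w(u),\qquad(\log\tilde p_w)'=-\tfrac12Q'(v)+m_w(v).
\end{equation}
Here $m_w(u)=\tfrac12(B_u-B_v)(u,u)$, with $B$ constructed at $w$. Its cubic terms cancel, so $m_w$ has degree at most two.

By \eqref{eq:scores}, each $a_n$ belongs to the space of functions whose derivative in $s$ is a polynomial of degree at most two in $u$. This space is finite-dimensional and hence closed under pointwise limits, so it contains $r$. The analogous statement holds for $\tilde r$. But $r=-B_{vv}/2$ and $\tilde r=B_{uu}/2$, so
\[
\frac{dr}{ds}=-(2b_{22}u+b_{12})Q(u),\qquad\frac{d\tilde r}{dt}=-(2b_{22}v+b_{21})Q(v).
\]
If $\deg Q\geq3$, this forces $b_{22}=b_{12}=b_{21}=0$, which contradicts $Q(u)=-B(u,u)$. Hence $\deg Q\le2$.

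\medskip\noindent\emph{Step 5: normal forms.} Both curves leave every compact set at both ends. By \eqref{eq:curves}, $U$ and $V$ are therefore distinct components of $\{Q\ne0\}$. They cannot share a simple zero, since (H) is incompatible with a vertical limit direction. So $Q$ is quadratic with real zeros, possibly equal, and $U,V$ are the two unbounded components.

Linear maps that preserve the vertical direction allow any invertible affine change of the slope and any nonzero rescaling of $Q$. We may thus take
\[
Q(u)=u(u+\sigma),\quad\sigma\in\{0,1\},\qquad U=(0,\infty),\qquad V=(-\infty,-\sigma).
\]
Parametrize the curves by $u=X$ and $v=-\sigma-X$. Integrating \eqref{eq:curves} gives, up to translations,
\[
\begin{array}{lll}
\sigma=0:&\gamma=(-1/X,\ \log X),&\tilde\gamma=(-1/X,\ -\log X),\\[2pt]
\sigma=1:&\gamma=\big(\log\tfrac{X}{1+X},\ \log(1+X)\big),\quad&\tilde\gamma=\big(\log\tfrac{X}{1+X},\ -\log X\big).
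\end{array}
\]
The first pair is $(\chi,\tilde\chi)$ of type G with the coordinates interchanged. The second is the image of the type K pair under $\xi\mapsto(\xi_1+\xi_2,-\xi_2)$.

Write $\tfrac12Q'(u)+m_w(u)=\alpha_1+\alpha_2u-\kappa Q(u)$, with $\alpha$ and $\kappa$ depending on $w$. Integrating \eqref{eq:scores} gives $p_w\propto e^{\alpha^\top\gamma-\kappa u}$ and $\tilde p_w\propto Q(v)e^{\alpha^\top\tilde\gamma+\kappa v}$. In terms of $X$,
\[
p_w\,ds\propto e^{\alpha^\top\gamma-\gamma_2-\kappa X}\,\frac{dX}{X},\qquad
\tilde p_w\,dt\propto e^{\alpha^\top\tilde\gamma-\tilde\gamma_2-\kappa X}\,\frac{dX}{X}.
\]
These are \eqref{eq:family} and its tilde version, with common parameters $\lambda(w)$ and $\kappa(w)$.

The parameters are admissible. Integrability requires $\kappa\geq0$. If $\kappa=0$, the two densities behave at infinity like $X^{-1+a}$ and $X^{-1-a}$ for some $a$, and cannot both be integrable. The same argument at zero gives $\lambda_2>0$ in type G. In type K, integrability at zero gives $\lambda_1,\lambda_2>0$.

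\medskip\noindent\emph{Step 6: the remaining restrictions.} Return to the original coordinates. Up to fixed translations, $\mu_w$ and $\tilde\mu_w$ are the images of $\pi_{\lambda(w),\kappa(w)}$ and $\tilde\pi_{\lambda(w),\kappa(w)}$ under one invertible matrix $A$. By \eqref{eq:key}, the difference of their covariance matrices is free of $w$. By \eqref{eq:ratio}, this difference is $A\,\nabla^2\log\Xi(\lambda(w))A^\top$. In types G and K the Hessian is, respectively,
\[
\begin{pmatrix}0&1/\lambda_2\\1/\lambda_2&-\lambda_1/\lambda_2^2\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}(\log\Gamma)''(\lambda_1)&0\\0&-(\log\Gamma)''(\lambda_2)\end{pmatrix}.
\]
Each determines $\lambda$, as $(\log\Gamma)''$ is strictly decreasing. So $\lambda$ is constant. Comparing means in \eqref{eq:key} then gives \eqref{eq:shift}, which shows that $\kappa$ is continuous and nonconstant.

The first coordinates of $A\chi$ and $A\tilde\chi$ are both continuous bijections from $(0,\infty)$ to $\R$. In type G they are $\pm A_{11}\log X-A_{12}/X$, which forces $A_{11}\ne0$ and $A_{12}=0$. In type K, their limits at zero and infinity force $A_{11}(A_{11}-A_{12})>0$ and $A_{12}(A_{12}-A_{11})>0$, so $A_{11}A_{12}<0$. In both types $(A\upsilon)_1\ne0$. Since $c_1$ is a function of $x$, \eqref{eq:shift} shows that $\kappa$ is too. The process is thus exceptional, and $c_2-\theta c_1$ is constant for $\theta=(A\upsilon)_2/(A\upsilon)_1$.
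\end{proof}

\section{Proof of Theorem \ref{thm:g}}\label{app:g}

By Theorem \ref{thm:main}, $c$ is constant. In terms of characteristic functions, \eqref{eq:key} becomes
\begin{equation}\label{eq:cf}
\hat\mu_w\,\hat{\tilde\mu}_{w_0}=\hat\mu_{w_0}\,\hat{\tilde\mu}_w .
\end{equation}
By Lemma \ref{lem:affine} and Assumption \ref{ass:rel}, $\tilde g$ is not affine. If $U\cap V$ had at most one point, the density identity \eqref{eq:dens} with $\Delta=0$ would give $p_w=p_{w_0}$ for all $w$. So $U\cap V$ contains an open interval $I$. We choose it to avoid the finitely many critical values of $g'$ and $\tilde g'$ and their limits at $\pm\infty$.

For $u\in I$, the solutions of $g'(s)=u$ are finitely many smooth functions $s_j(u)$. The values $\phi_j(u)=g(s_j)-us_j$ have distinct derivatives $-s_j$. After shrinking $I$ and relabeling, $\phi_1$ is strictly the largest throughout $I$. Define $t_j$ and $\tilde\phi_j$ in the same way.

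We apply the stationary phase expansion for a smooth, compactly supported amplitude at a nondegenerate critical point \citep[Theorem 7.7.5]{hor} near each $s_j$. For fixed $u\in I$ and $N\to\infty$, it gives
\[
\hat\mu_w(-Nu,N)=N^{-1/2}\sum_jC_je^{iN\phi_j}\left[p_w+\frac{i}{2Ng''}\Big(p_w''-\frac{g'''}{g''}p_w'+C_j^{*}p_w\Big)\right](s_j)+O(N^{-2}),
\]
where $C_j\ne0$ and $C_j^*$ do not depend on $w$. Away from the $s_j$, $|g'-u|$ is bounded below. Two integrations by parts, justified by Assumption \ref{ass:smooth}, show that this region contributes $O(N^{-2})$.

Inserting the expansions into \eqref{eq:cf} gives $E_0(N)+N^{-1}E_1(N)=O(N^{-3/2})$, where $E_0$ and $E_1$ are finite trigonometric sums with frequencies $\phi_j+\tilde\phi_{j'}$. A trigonometric sum that tends to zero vanishes identically. Hence $E_0=0$ and then $E_1=0$.

The largest frequency, $\phi_1+\tilde\phi_1$, occurs only once. Its coefficient in $E_0$ gives
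\begin{equation}\label{eq:lr}
R_w(u):=\frac{p_w}{p_{w_0}}(s_1(u))=\frac{\tilde p_w}{\tilde p_{w_0}}(t_1(u)).
\end{equation}
In its coefficient in $E_1$, substitute $p_w=p_{w_0}R_w(g')$ near $s_1$ and $\tilde p_w=\tilde p_{w_0}R_w(\tilde g')$ near $t_1$. With $\ell=(\log p_{w_0})'$ and $\tilde\ell=(\log\tilde p_{w_0})'$, the result is
\begin{equation}\label{eq:ode}
\{g''(s_1)-\tilde g''(t_1)\}\,R_w''+2\{\ell(s_1)-\tilde\ell(t_1)\}\,R_w'=0\qquad\text{on $I$, for all }w.
\end{equation}

If the first coefficient were nonzero on a subinterval, all the $R_w$ would solve the same second-order linear equation there. Any three $p_w$ would then be linearly dependent on an interval, and by analyticity on $\R$, contrary to hypothesis. So $g''(s_1)=\tilde g''(t_1)$. This says that $s_1'=t_1'$, or $t_1=s_1+b_1$ for a constant $b_1$. Therefore $\tilde g'(s+b_1)=g'(s)$ on an interval and hence everywhere.

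Some $R_w$ is nonconstant on $I$, so \eqref{eq:ode} also gives $\tilde\ell(s+b_1)=\ell(s)$ on an interval. The analytic densities $\tilde p_{w_0}(\cdot+b_1)$ and $p_{w_0}$ are thus proportional, and hence equal. Equation \eqref{eq:lr} and analyticity extend this equality to every $w$. \qed

\end{document}
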